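# Exponential storage capacity of the pseudoinverse rule for linearly dependent patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the pseudoinverse rule, in a network of $N$ binary neurons with pair couplings and no hidden units, can store exponentially many suitably chosen patterns with basins of attraction of radius proportional to $N$. For small $\delta$ and large $N$ we obtain $\exp\{N[\ln2-O(\delta\ln^2\delta)]\}$ linearly dependent patterns. Asynchronous dynamics without self-interactions recalls each of them exactly from any $\delta^2N$ errors and, with high probability, from random errors of density $\delta$. The local algorithm of Diederich and Opper learns all of them from $O(N\ln N)$ random examples. We also determine the capacity of the rule under the requirement that the local fields be wrong no more often than the bits of the noisy input. It is $\ln2-(4+o(1))\delta\ln^2\delta$ nats per neuron as $\delta\to0$.

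The pseudoinverse rule of Personnaz *et al* [15] takes as its coupling matrix the projection onto the span of the training patterns. It is usually credited with a capacity of $N$ patterns, but that count concerns linearly independent ones. Kanter and Sompolinsky [12] observed that every Ising state in the span is a ground state, although for random patterns additional states of this kind are rare [14]. Berryman, Inchiosa, Jaffe and Janowsky [2] proved that the local algorithm of Diederich and Opper [7] converges to the projection for every training set, dependent or not. Linear dependence therefore does the algorithm no harm.

Can dependence be used to store far more than $N$ patterns? Producing many ground states is easy, since for the identity matrix every state is one, but such a network corrects no errors. Repeating each bit a fixed number of times gives exponentially many patterns, with basins of only bounded radius. The question is how many patterns the rule can hold while correcting a finite fraction of errors.

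Large capacities have been reached in other ways. Hillar and Tran [11] found pair couplings with $2^{\Theta(\sqrt N)}$ highly robust memories, and Fiete *et al* [10] obtained $2^{\Theta(N/\ln N)}$ stable states. Chaudhuri and Fiete [5] obtained exponentially many robust states by adding a layer of constraint neurons which decodes an expander code. Demircigil *et al* [6] used interactions of unbounded order. The idea of drawing patterns from a subspace with sparse constraints is due to Salavati *et al* [16] and was developed by Mazumdar and Rawat [13]. Their neurons are not binary, and they use special algorithms to learn the constraints and to recall.

Below we show that the classical network and the classical rule suffice for $2^{RN}$ patterns, for any $R<1$. To our knowledge, exponential capacity with extensive basins has not previously been proved for any standard learning rule in a binary pair-coupled network without hidden units. Recall rests on the expansion argument of Sipser and Spielman [17]. The main difficulty is that we may choose only the patterns, which then dictate the couplings. We must therefore prove that the Ising solutions of a sparse linear system span its whole real solution space. We also prove a converse with a matching constant.

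We work with the energy and local fields

$$\mathscr H=-\frac12\sum_{i,j}J_{ij}S_iS_j,\qquad h_i(S)=\sum_{j\ne i}J_{ij}S_j,\qquad S\in\{\pm1\}^N.\tag{1}$$

As in [2, 12], self-interactions are omitted from the fields, and updating neuron $i$ reverses it exactly when $S_ih_i<0$. *Asynchronous* dynamics updates one neuron at a time, in any order that keeps returning to every neuron. A *synchronous* update treats all neurons at once. Learning starts from $J=0$, and presenting a pattern $\xi$ makes the change

$$J_{ij}\to J_{ij}+N^{-1}\Big(\xi_i-\sum_kJ_{ik}\xi_k\Big)\xi_j.\tag{2}$$

For a non-empty set $\mathcal X\subset\{\pm1\}^N$, let $P$ be the orthogonal projection onto its span and put $K=I-P$. By [2], cyclic presentation of $\mathcal X$, or of any subset with the same span, gives $J\to P$. Unless we say otherwise, $J=P$. The *redundancy* of $\mathcal X$ is

$$\rho=\ln2-N^{-1}\ln|\mathcal X|.$$

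A *$\delta$-noisy cue* for $\xi$ is obtained by reversing each bit independently with probability $\delta$. We write $L=\ln(1/\delta)$. 'With high probability' means with probability tending to 1 as $N\to\infty$, uniformly in the pattern recalled.

*Theorem 1.* There is an absolute constant $C$ such that, for every sufficiently small $\delta$ and all $N\ge N_0(\delta)$, some set $\mathcal X$ with $\rho\le C\delta L^2$ has the following properties.

(*a*) For every $\xi\in\mathcal X$, asynchronous dynamics in every order leads to $\xi$ from every state within Hamming distance $\delta^2N$. With high probability the same holds for a $\delta$-noisy cue.

(*b*) Apply (2) once to each of $\lceil14N\ln N\rceil$ independent uniform samples from $\mathcal X$. With probability at least $1-1/N$ the resulting couplings behave as follows. Every $\xi\in\mathcal X$ is a fixed point. From either kind of cue in (*a*), $\lceil3N\ln N\rceil$ updates of independently and uniformly chosen neurons produce $\xi$ with high probability.

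For the converse we use a one-step signal-to-noise criterion. Let $\xi$ be uniform in $\mathcal X$ and let $S$ be a $\delta$-noisy cue for it. We call $\mathcal X$ *$\delta$-reliable* if

$$N^{-1}\sum_i\Pr\big(\xi_ih_i(S)\le0\big)\le\delta.\tag{3}$$

This asks that the fields be no less accurate than the cue, a vanishing field being counted as wrong.

*Theorem 2.* Let $0<\varepsilon<1$, $\delta\le\delta_0(\varepsilon)$ and $N\ge N_0(\varepsilon,\delta)$.

(*a*) There is a $\delta$-reliable set with $\rho\le(4+\varepsilon)\delta L^2$. With high probability, any given pattern in it is recalled exactly from a $\delta$-noisy cue by one synchronous update followed by asynchronous dynamics in any order.

(*b*) Every $\delta$-reliable set has $\rho\ge(4-\varepsilon)\delta L^2$.

We first construct the patterns, then analyse recall and learning, and finally prove the converse. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|x|$ for the number of non-zero entries of a vector. The letter $C$ denotes absolute constants. The named concentration inequalities can be found in [4]. For even $d$ put $\nu_d=2^{-d}\binom d{d/2}$, so that $(2d)^{-1/2}\le\nu_d\le d^{-1/2}$.

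*Proposition.* Fix $0<\eta\le1/100$ and $A\ge50/\eta^2$, and put $a=e^{-6/\eta}$. Let $d$ be a sufficiently large even integer, $\ell=\lceil A\ln d\rceil$ and $\kappa=\ell/d$. For all sufficiently large $N$ there is a matrix $H$, with $N$ columns and entries $0,\pm1$, with these properties.

(i) Each row has $d$ non-zero entries, and each column has between $(1-4\eta)\ell$ and $(1+\eta)\ell$. The supports of two columns share at most one row.

(ii) $\|Hx\|^2\ge(1-6\eta)\ell|x|$ for all $x\in\{0,\pm1\}^N$ with $|x|\le aN/d$.

(iii) $\|HH^T-dI\|\le d/\ell$.

(iv) The set $\mathcal X=\{\xi\in\{\pm1\}^N:H\xi=0\}$ spans $\ker H$, and

$$\rho\le\tfrac12\kappa\ln(3d),\qquad \Sigma\equiv|\mathcal X|^{-1}\sum_{\xi\in\mathcal X}\xi\xi^T\succeq\tfrac12P.\tag{4}$$

To construct $H$, take $n=N+\lceil N/d^3\rceil$ sites and $m=\lceil\ell n/d\rceil$ *checks*, each consisting of $d$ *slots*. Give each slot $e$ a uniform site $v(e)$ and a uniform sign $\sigma_e$, all independently. Check $c$ represents the equation $\sum_{e\in c}\sigma_eS_{v(e)}=0$. The degree of a site is the number of slots assigned to it.

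For a set $X$ of sites, let $n_c(X)$ count the slots of $c$ assigned to $X$. We claim that, with high probability,

$$\operatorname{col}(X)\equiv\sum_c(n_c(X)-1)_+\le\eta\ell|X|\qquad\text{whenever }|X|\le an/d.\tag{5}$$

Put $s=|X|$ and $\lambda=ds/n\le a$. Since $\Pr(n_c=r)\le\lambda^r/r!$, we have $\mathbb E\lambda^{-(n_c-1)_+}\le1+\lambda$. So a given $X$ violates (5) with probability at most

$$e^{\lambda m}\lambda^{\eta\ell s}\le(e^{-\ell}\lambda^{\eta\ell/2})^s.$$

There are at most $(ed/\lambda)^s$ sets of size $s$. For large $d$ the failure probability is therefore at most $\sum_{1\le s\le an/d}(ds/n)^s$, which tends to zero.

We next remove irregular sites, without looking at the signs. Call a site *bad* if its degree differs from $\ell$ by more than $\eta\ell$, if it occurs twice in a check, or if it shares two checks with another site. By Chernoff's inequality this has probability at most $2d^{-12}+O(1/n)$. The Cauchy–Schwarz and Markov inequalities then show that, with probability at least $1-1/d$, the sum of $1+\text{degree}$ over the bad sites is at most $n/d^4$. Assume this and (5).

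Start with $X$ equal to the set $X_0$ of bad sites. While some site outside $X$ has more than $3\eta\ell$ checks meeting $X$, add it to $X$. Each addition increases $\operatorname{col}(X)$ by more than $3\eta\ell$. By (5), the process stops with $|X|\le2|X_0|\le n-N$.

We enlarge $X$ to exactly $n-N$ sites as follows. Call a site *touched* if it is in $X$ or in a check meeting $X$. As long as $|X|\le n-N$, at most $C\ell^2n/d<n$ sites are touched or share a check with a touched site. Add to $X$ a site of neither kind, and repeat. Each such step affects only previously untouched sites, and just one check of each.

Now delete $X$ and all checks meeting it, and let $H$ be the matrix of the remaining equations. Each remaining site has lost at most $3\eta\ell$ checks, which gives (i). For $x$ as in (ii), at most $2\operatorname{col}(\operatorname{supp}x)$ of the slots at its support lie in checks meeting the support more than once. Every other retained slot at the support contributes 1 to $\|Hx\|^2$. This gives (ii).

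For (iii) we use a lemma of Bilu and Linial [3]. Suppose a real symmetric matrix $Q$ has zero diagonal and absolute row sums at most $D$. Suppose also that $|\mathbf 1_U^TQ\mathbf 1_W|\le\beta\sqrt{|U||W|}$ for all disjoint sets $U,W$, where $\beta\le D$. Then $\|Q\|\le C\beta(1+\ln(D/\beta))$.

We take $Q=HH^T-dI$, $D=2\ell d$ and $\beta=d/\ell^2$, so that the conclusion implies (iii). Let $|U|\le|W|=w$. If $w\ge4\ell^6|U|$, the hypothesis follows from the row sums. Otherwise it is enough to show

$$|\mathbf 1_U^THH^T\mathbf 1_W|\le dw/(2\ell^5).\tag{6}$$

Fix $U,W$ among the original checks, and condition on the sum $y$ of the rows in $W$. Then $\sum_j|y_j|\le dw$. We may assume $\max_j|y_j|\le2\ell$, since otherwise $W$ is not retained. The scalar product of $y$ with the sum of the rows in $U$ is a sum of at most $dw$ independent symmetric variables. They are bounded by $2\ell$ and have total variance at most $4\ell^2dw^2/m$. By Bennett's inequality, the probability of violating (6) is at most

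$$2\exp\Big[-\frac{dw}{8\ell^6}\ln\Big(1+\frac m{4\ell^6w}\Big)\Big]\le2(1+m/w)^{-dw/(32\ell^{12})}.$$

There are at most $(em/w)^{2w}\le(1+m/w)^{4w}$ pairs. For large $d$ the total is at most $2\sum_{w=1}^m(1+m/w)^{-w}$, which tends to zero. This proves (iii).

We turn to (iv), the central step. We expand in the random signs, as Aizenman *et al* [1] did for spin glasses. Following an idea used in that setting by El Alaoui and Gaitonde [8], we look for a matrix identity whose error has bounded Frobenius norm.

Put $y_e=\sigma_eS_{v(e)}$, $u_c=\sum_{e\in c}y_e$ and $f_c=\nu_d^{-1}\mathbf 1(u_c=0)$. Let $F$ be the product of the $f_c$ over retained checks, and $F_c$ the same product without $c$. (If the assumptions of the deletion step fail, retain nothing.) Write $\langle\cdot\rangle$ for the uniform average over $S$, and $Z=\langle F\rangle$. For retained sites define

$$\Gamma_j=S_j\Big[F-\sum_c\ \sum_{e\in c:\,v(e)=j}\frac{f_c-y_eu_c}{d}\,F_c\Big],\qquad \Omega_{ji}=\langle\Gamma_jS_i\rangle-Z\,\mathbf 1(i=j),\tag{7}$$

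where $c$ runs over retained checks. We will show that

$$\mathbb E\big[(Z-1)^2+\|\Omega\|_F^2\big]\le C\kappa.\tag{8}$$

In the expansion of $f_c$ in products of the $y_e$, products of odd length are absent. A product of length $2r$ has coefficient

$$\phi_{2r}=(-1)^r\binom{d/2}r\Big/\binom d{2r}.$$

In particular $\phi_0=1$, $\phi_2=-1/(d-1)$ and $\binom d{2r}\phi_{2r}^2\le1$.

Let $G$ be a set of slots meeting each check in an even number of slots. Put $\phi(G)=\prod_c\phi_{|G\cap c|}$ and $\sigma^G=\prod_{e\in G}\sigma_e$. Let $\partial G$ be the set of sites receiving an odd number of slots of $G$. For $e\in c$ define

$$\theta_e(G)=\begin{cases}0&\text{if }G\cap c=\emptyset,\\ 1&\text{if }e\in G\text{ and }|G\cap c|=2,\\ 1/d&\text{otherwise,}\end{cases}\qquad\quad\Theta_j(G)=\sum_{e:\,v(e)=j}\theta_e(G).$$

Since $y_eu_c=1+\sum_{e'\in c\setminus e}y_ey_{e'}$, the coefficients of $(f_c-y_eu_c)/d$ are those of $f_c$ multiplied by $\theta_e$. Hence, for $i\neq j$,

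$$\begin{gathered}Z=\sum_{\partial G=\emptyset}\phi(G)\sigma^G,\qquad \Omega_{jj}=-\sum_{\partial G=\emptyset}\phi(G)\Theta_j(G)\sigma^G,\\ \Omega_{ji}=\sum_{\partial G=\{i,j\}}\phi(G)\big(1-\Theta_j(G)\big)\sigma^G.\end{gathered}\tag{9}$$

Here $G$ lies in the retained checks. The correction in (7) has been chosen so that the factor $1-\Theta_j$ removes the chordless paths from $i$ to $j$, which would otherwise contribute a term of order $n$ to (8).

The $\sigma^G$ are orthonormal, and the deletions do not depend on the signs. Averaging over signs thus turns the left side of (8) into a sum of squared coefficients. We enlarge this sum by admitting all the original checks and sites, and then average over $v$.

Fix $G$ with $|G|=2k>0$. Let $g(G)$ count its slots in checks with $|G\cap c|\ge4$. Put

$$\mu_k=\Pr(\partial G=\emptyset)=\Big\langle\Big(n^{-1}\sum_{j=1}^nS_j\Big)^{2k}\Big\rangle\le\frac{2^kk!}{n^k},$$

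where the bound comes from counting pairings. Note that $\mu_{k-1}/n\le\mu_k\le\mu_{k-1}$. Also, $2k-1$ given slots have exactly one odd site with probability $n\mu_k$.

Since $\sum_j\Theta_j\le3k$, the contribution of $G$ to $(Z-1)^2+\sum_j\Omega_{jj}^2$ is at most $10k^2\mu_k\phi(G)^2$.

For the off-diagonal terms suppose $|\partial G|=2$ and $j\in\partial G$. Let $s_j$ count the slots of $G$ at $j$, and $g_j$ those among them counted by $g(G)$. Let $o_j$ count the slots at $j$ which lie outside $G$ but in checks meeting $G$. As $s_j$ is odd,

$$(1-\Theta_j)^2\le18\binom{s_j}3+2g_j+2o_j^2/d^2.$$

We bound the three terms in turn, always on the event $|\partial G|=2$.

- Three given slots of $G$ lie at a common site of $\partial G$ with probability at most $n^{-2}\cdot n\mu_{k-1}\le\mu_k$.
- One given slot of $G$ lies at a site of $\partial G$ with probability at most $n\mu_k$.
- Given the sites of the slots of $G$, $o_j$ is binomial with mean at most $kd/n$, so $\mathbb E\,o_j^2/d^2\le2k^2/n$.

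The left side of (8) is therefore at most

$$C\sum_{G\ne\emptyset}\phi(G)^2\big(k^3+n\,g(G)\big)\mu_k.\tag{10}$$

For each prescribed list of sizes $|G\cap c|$, the sum of $\phi(G)^2$ is at most 1. There are at most $(m+k)^k/k!$ lists with total $2k$. At most $m(m+k)^{k-2}/(k-2)!$ of them have $g>0$, and none does if $k=1$. With $z=2(m+k)/n$, the terms of order $k$ in (10) thus total at most

$$Ck^3\big[z^k+(m/n)z^{k-2}\mathbf 1(k\ge2)\big].$$

For $k\le n/8$ we have $z\le1/2$, and these terms sum to at most $Cm/n$. For $k>n/8$ we have $\mu_k\le4^{-\lfloor n/8\rfloor}$, while $k\le md$ and there are at most $d^m\le e^{n/10}$ lists altogether. Those terms are exponentially small. This proves (8).

For large $d$, all our requirements consequently hold together with positive probability, along with $Z\ge3/4$ and $\|\Omega\|\le1/4$. Fix such an outcome. Then $|\mathcal X|\ge\frac342^N\nu_d^m$, which gives the bound on $\rho$.

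Let $\Lambda$ be the diagonal matrix of retained degrees and $P_0$ the projection onto $\ker H$. Equation (7) reads

$$\Gamma=F(I-\Lambda/d)S+d^{-1}H^T(u_cF_c)_c.$$

As $P_0H^T=0$, we obtain

$$P_0(I-\Lambda/d)\Sigma=P_0+Z^{-1}P_0\Omega.$$

So $\|\Sigma x\|\ge\frac23\|x\|$ for all $x\in\ker H$. Since $\Sigma$ is positive semidefinite with range in $\ker H$, it follows that $\Sigma\succeq\frac23P_0$. Hence $P=P_0$, and the proposition is proved.

We can now analyse recall. By (iv), $K=H^T(HH^T)^{-1}H$, and by (iii), $\|d(HH^T)^{-1}-I\|\le2/\ell$. Put $T=\lfloor aN/d\rfloor$ and $\mathcal E(x)=x^TKx$. For $x\in\{0,\pm1\}^N$, properties (i) and (ii) give

$$(1-5\eta)\kappa\le K_{ii}\le1.1\kappa,\qquad |K_{ij}|\le4/d\quad(i\ne j),\tag{11}$$

$$\mathcal E(x)\le2\|Hx\|^2/d,\qquad \mathcal E(x)\ge0.9\kappa|x|\quad\text{if }|x|\le T.\tag{12}$$

Write a state as $S=\xi-2x$, so that $x_i=\xi_i$ at the errors and $x_i=0$ elsewhere. For any pattern set, $K\xi=0$ implies $\mathscr H=-N/2+2\mathcal E(x)$. Reversing neuron $i$ changes $\mathcal E$ by $S_ih_i$. Provided $K_{ii}>0$,

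$$\xi_ih_i=K_{ii}(1+2\xi_iY_i),\qquad Y_i=\sum_{j\ne i}M_{ij}x_j,\qquad M_{ij}=K_{ij}/K_{ii}.\tag{13}$$

*Lemma 1.* For the sets of the proposition, if $|x|<T$ and $\mathcal E(x)\le\kappa T/2$, then asynchronous dynamics in every order leads to $\xi$.

Indeed, each reversal lowers $\mathcal E$, so by (12) the number of errors never reaches $T$. Summing (13) over the errors gives

$$\sum_{i:\,x_i\ne0}\xi_ih_i=2\mathcal E(x)-\sum_{i:\,x_i\ne0}K_{ii}\ge\tfrac23\mathcal E(x).\tag{14}$$

Unless $x=0$, some erroneous neuron is therefore unstable. The dynamics must stop, and it can stop only at $\xi$.

To prove theorem 1, take $\eta=1/100$, $A=50/\eta^2$, and $d$ the largest even integer not exceeding $a/(5\delta)$. Then $\rho\le C\delta L^2$, $T\ge4\delta N$ and $\kappa\ge\delta$. A cue with $|x|\le\delta^2N$ has $\mathcal E\le|x|\le\kappa T/2$.

For a noisy cue, $\mathcal E(x)=\mathcal E(x-\delta\xi)$ is a quadratic form in independent centred variables. Its mean is $\delta(1-\delta)\operatorname{tr}K\le1.1\kappa\delta N$, and its variance is at most $C\|K\|_F^2\le CN$. With high probability, then, $\mathcal E\le2\kappa\delta N$ and $|x|\le2\delta N$. Lemma 1 applies to both kinds of cue, which gives part (*a*).

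For part (*b*) we use the argument familiar from randomised Kaczmarz iteration [18]. The matrix $\Delta=P-J$ satisfies $\Delta=\Delta P$, and (2) replaces it by $\Delta(I-\xi\xi^T/N)$. This lowers $\|\Delta\|_F^2$ by $\|\Delta\xi\|^2/N$, which by (4) is on average at least $\|\Delta\|_F^2/(2N)$. After $\lceil14N\ln N\rceil$ presentations, $\mathbb E\|\Delta\|_F^2\le N^{-6}$. With probability at least $1-1/N$, every field in every state is thus within $N^{-2}$ of its value $h_i$ for $J=P$. By (11) and (13), all patterns are then fixed points.

With these couplings an update of neuron $i$ changes $\mathcal E$ by at most $\min(S_ih_i,0)+N^{-2}$. During $\lceil3N\ln N\rceil$ updates the total increase is $o(1)$, so $|x|$ stays below $T$. By (14), the expected value of $\mathcal E$ after a random update is at most $(1-\frac2{3N})\mathcal E+N^{-2}$. Its final expectation is therefore at most $3/N$. Since $\mathcal E\ge0.9\kappa$ unless $x=0$, theorem 1 follows.

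For theorem 2(*a*), choose $\eta$ and $A$ in the proposition so that

$$\frac8{(1-5\eta)(8+\varepsilon)}+\frac{16}A<1,\tag{15}$$

and take an even $d\sim A/((8+\varepsilon)\delta)$ as $\delta\to0$. Then $\ell\sim AL$ and $\kappa\sim(8+\varepsilon)\delta L$, so (4) gives $\rho\le(4+\varepsilon)\delta L^2$.

For a noisy cue, $\xi_iY_i$ has mean $-\delta$ and independent summands bounded by $5/\ell$. Since $K^2=K$, its variance is at most $\delta/K_{ii}$. For $i\ne j$, the identity

$$\sum_{k\ne i,j}K_{ik}K_{jk}=K_{ij}(1-K_{ii}-K_{jj})$$

bounds the covariance of $Y_i$ and $Y_j$ in modulus by $C\delta/(\kappa\ell)$. Let $\mathcal A_i$ be the event $\xi_iY_i\le-\frac12+\delta$. Apply Bernstein's inequality to $\xi_iY_i$ and to $\xi_iY_i+\xi_jY_j$. By (15) there is a $\gamma=\gamma(\varepsilon)>0$ such that, for small $\delta$,

$$\Pr(\mathcal A_i)\le\delta^{1+\gamma},\qquad\Pr(\mathcal A_i\cap\mathcal A_j)\le\delta^{2+2\gamma}.\tag{16}$$

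The first bound implies (3).

Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 up to $-\frac12$ and to 0 beyond $-\frac12+\delta$. Put

$$\Phi=\sum_c\Big(\sum_i|H_{ci}|\,\chi(\xi_iY_i)\Big)^2.$$

By (16), $\mathbb E\Phi\le2\ell N(\delta^{1+\gamma}+d\delta^{2+2\gamma})\le3\ell N\delta^{1+\gamma}$. For fixed $\delta$, the map $x\mapsto Y$ has bounded norm, and $H$ has bounded row and column degrees. As a function of $x$, $\Phi$ therefore has gradient of norm $O(\sqrt N)$ and Hessian of norm $O(1)$. The Efron–Stein inequality gives $\operatorname{Var}\Phi=O(N)$, so $\Phi\le4\ell N\delta^{1+\gamma}$ with high probability.

The error vector $x'$ after the synchronous update satisfies $|x'|\le2\Phi/\ell$ and $\|Hx'\|^2\le\Phi$. Hence $|x'|\le8N\delta^{1+\gamma}$ and $\mathcal E(x')\le8\kappa N\delta^{1+\gamma}$. Since $T/(\delta N)$ is bounded below in terms of $\varepsilon$, lemma 1 applies for small $\delta$. This proves theorem 2(*a*).

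We come to the converse, in which $\mathcal X$ is arbitrary. We will show that reliable fields must have small variance. Small variance forces $K$ to have large rank on many disjoint sets of neurons, and this leaves few solutions of $K\xi=0$. From now on $o(1)$ refers to $\delta\to0$, uniformly in $N$ and $\mathcal X$.

*Lemma 2.* For $0<\varepsilon<\frac12$ there is a $B$ such that the following holds for small $\delta$. Let $Y=\sum_ja_j\beta_j$ be a finite sum with real coefficients, where the $\beta_j\in\{0,1\}$ are independent with mean $q=2\delta$. Suppose $\Pr(|Y|\ge\frac12)\le\delta L$. Call $a_j$ *small* if $|a_j|\le B/L$, and *large* otherwise. Then

$$q\sum_{\rm large}\min(a_j^2,1)\le\frac\varepsilon L,\qquad q\sum_{\rm small}a_j^2\le\frac1L.\tag{17}$$

Moreover, any collection $\mathcal I$ of small coefficients with $|q\sum_{\mathcal I}a_j^3|\le L^{-3}$ satisfies

$$q\sum_{\mathcal I}a_j^2\le\frac{1+\varepsilon}{8L}.\tag{18}$$

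The proof uses one observation. Suppose that, for some $u$, a partial sum $Y'$ is at least $u+\frac12$ with probability at least $p$, and at most $u-\frac12$ with probability at least $p$. Conditioning on the other terms then gives $\Pr(|Y|\ge\frac12)\ge p$.

Take $B\ge24$. Let $r$ be a power of two with $1\le r\le2L/B$, and put $\lambda_r=re^{-L/(2r)}$. Suppose that $s=\lceil\lambda_r/q\rceil$ coefficients are at least $1/r$, and note that $s\ge r$. Their partial sum vanishes with probability $(1-q)^s\ge e^{-3r}\ge\delta^{1/4}$. It is at least 1 with probability at least $(sq/r)^r(1-q)^s\ge\delta^{3/4}$. By the observation, this contradicts the hypothesis.

The same argument applies to negative coefficients, so $q\,\#\{j:|a_j|\ge1/r\}\le2\lambda_r$. The first sum in (17) is thus at most

$$\sum_r\frac4{r^2}\,2\lambda_r=\frac8L\sum_r\frac Lr\,e^{-L/(2r)}.$$

The ratios $L/r$ form a geometric sequence bounded below by $B/2$, so this is at most $\varepsilon/L$ for large $B$.

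Next we show that, even if only $\Pr(|Y|\ge\frac12)\le2\delta L$, no collection $\mathcal I$ as in the lemma has $V=q\sum_{\mathcal I}a_j^2$ between $(1+\varepsilon)/(8L)$ and $1/L$. Suppose one does. Put $Y'=\sum_{\mathcal I}a_j(\beta_j-q)$ and $\psi(t)=\ln\mathbb Ee^{tY'}$. For $|t|\le5L$,

$$\psi''(t)=(1+o(1))\,q\sum_{\mathcal I}a_j^2e^{ta_j}.$$

This tends to zero. It is also at least $(1-o(1))V$, by $e^y\ge1+y$ and the bound on the cubes.

Given $0<\zeta<0.1$, there is therefore a $t\in(0,5L)$ with $\psi'(t)=\frac12+\zeta$, and

$$t\psi'(t)-\psi(t)\le(1+o(1))\frac{(\frac12+\zeta)^2}{2V}.$$

Under the law tilted by $e^{tY'}$, Chebyshev's inequality puts $Y'$ in $[\frac12,\frac12+2\zeta]$ with probability at least $\frac12$. Consequently

$$\Pr(Y'\ge\tfrac12)\ge\tfrac12\exp\Big\{-L\Big[\frac{(1+2\zeta)^2}{1+\varepsilon}+5\zeta+o(1)\Big]\Big\}.$$

The same bound holds for $\Pr(Y'\le-\frac12)$. If $\zeta$ is small in terms of $\varepsilon$, it exceeds $2\delta L$, and the observation gives a contradiction.

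If the second bound in (17) failed, we could select small coefficients with $1/L\le q\sum a_j^2\le2/L$. Let $\tilde Y$ be an independent copy of $Y$. The sum $(Y-\tilde Y)/2$ has modulus at least $\frac12$ with probability at most $2\delta L$. Its selected coefficients $\pm a_j/2$ have cubes summing to zero and $1/(2L)\le V\le1/L$, which we have just excluded. This proves (17). Now every collection of small coefficients has $V\le1/L$, so (18) follows as well.

Let $\mathcal X$ be $\delta$-reliable, and fix a small $\varepsilon$. We may assume $\rho\le4\delta L^2$. A neuron with $K_{ii}=0$ has zero field, so by (3) there are at most $\delta N$ such neurons. We exclude them from the indices $i$ considered below.

Generate the cue in two stages. Choose a uniformly random set $R$ of neurons, and then reverse each member of $R$ with probability $q=2\delta$. Let $\mathcal F_i$ consist of the set $R\setminus\{i\}$ and the values of $\xi$ on it. Subadditivity of Shannon entropy gives, for each fixed $R$,

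$$\ln|\mathcal X|\le|R|\ln2+\sum_{i\notin R}\operatorname{Ent}(\xi_i\mid\xi_R).$$

Averaging over $R$, we find

$$\sum_i\big[\ln2-\operatorname{Ent}(\xi_i\mid\mathcal F_i)\big]\le2\rho N=o(N).$$

Thus, for all but $o(N)$ neurons, with probability $1-o(1)$ both values of $\xi_i$ have conditional probability at least $\frac14$. Given $\mathcal F_i$, the variables $Y_i$ and $\xi_i$ are independent. On the event just described, (13) therefore gives

$$\Pr(|Y_i|\ge\tfrac12\mid\mathcal F_i)\le4\Pr(\xi_ih_i\le0\mid\mathcal F_i).$$

By (3) and Markov's inequality, for all but $o(N)$ neurons the right side is at most $\delta L$ with probability $1-o(1)$. Lemma 2 then applies to the coefficients $M_{ij}\xi_j$, $j\in R\setminus\{i\}$.

Put $\tau_{ij}=\delta\min(M_{ij}^2,1)$ for $j\ne i$, and $\tau_{ii}=0$. Over any fixed set of indices $j$, the sum $2\sum_j\tau_{ij}\mathbf 1(j\in R)$ has mean $\sum_j\tau_{ij}$ and variance at most $\delta$ times its mean. By Chebyshev's inequality, the bounds of lemma 2 pass to these means with an error $o(1/L)$. So (17) gives a set $U_0$ of $(1-o(1))N$ neurons $i$ with

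$$\sum_j\tau_{ij}\le\frac2L,\qquad\sum_{j:\,|M_{ij}|>B/L}\tau_{ij}\le\frac{2\varepsilon}L.\tag{19}$$

To use (18) we must control the cubes. Let $U_1$ consist of those $j\in U_0$ with $\sum_{i\in U_0}\tau_{ij}\le1$. By (19) this removes at most $2N/L$ neurons. Define $Q_{ij}=\delta M_{ij}^3$ for distinct $i,j\in U_1$ with $|M_{ij}|\le B/L$, and $Q_{ij}=0$ otherwise. The entries of $Q$ have modulus at most $\delta$, and its absolute row and column sums are at most 1. Hence $\|Q\|\le1$ and $\|Q\|_F^2\le\delta N$. For a standard Gaussian vector $g$,

$$\big\langle e^{\|QS\|^2/4}\big\rangle=\mathbb E\big\langle e^{g^TQS/\sqrt2}\big\rangle\le\mathbb Ee^{\|Q^Tg\|^2/4}\le e^{\|Q\|_F^2/2}.$$

The law of $\xi$ has density at most $e^{\rho N}$ relative to the uniform law. Jensen's inequality thus gives $\mathbb E\|Q\xi\|^2\le(4\rho+2\delta)N$.

The sum of cubes in lemma 2, restricted to $U_1$, is $2\sum_{j\in R}Q_{ij}\xi_j$. Given $\xi$, it has mean $(Q\xi)_i$ and variance at most $\delta$. Its mean square, averaged over $i$, is at most $4\rho+3\delta=o(L^{-6})$. So (18) applies with probability $1-o(1)$ for every $i$ in a set $U\subset U_1$ of size $(1-o(1))N$. Together with (19), this yields

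$$\sum_{j\in U}\tau_{ij}\le\frac{1+C\varepsilon}{8L}\qquad(i\in U).\tag{20}$$

Consider the normalised matrix $\hat K_{ij}=K_{ij}/\sqrt{K_{ii}K_{jj}}$ on $U$. We have $\hat K_{ij}^2=M_{ij}M_{ji}\le1$. For $i\ne j$, if both factors have modulus at most 1, then $\hat K_{ij}^2\le(\tau_{ij}+\tau_{ji})/(2\delta)$. By (19), at most $4\varepsilon|U|/(\delta L)$ ordered pairs fail this condition. Thus (20) gives

$$\sum_{i\ne j}\hat K_{ij}^2\le\frac{(1+C\varepsilon)|U|}{8\delta L}.$$

Take an even integer $k\sim1/(\delta L^2)$, and assign the members of $U$ independently and uniformly to $k$ classes. Keep only the entries of $\hat K$ within classes. Each off-diagonal entry survives with probability $1/k$. For some assignment, the resulting block diagonal matrix therefore has squared Frobenius norm at most $(1+C\varepsilon)|U|/(8k\delta L)$. Its trace is $|U|$.

The rank of a symmetric matrix is at least its squared trace divided by its squared Frobenius norm. The ranks $r_1,\dots,r_k$ of the blocks consequently satisfy

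$$\bar r\equiv k^{-1}(r_1+\dots+r_k)\ge(1-C\varepsilon)\,8\delta LN.\tag{21}$$

Since $K^2=K$, these are also the dimensions spanned by the corresponding classes of columns of $K$.

We finish with the Halász-type inequality of Ferber, Jain and Zhao [9]. Suppose real vectors are partitioned into an even number $k$ of classes whose spans have average dimension $\bar r$. Then their sum with independent uniform signs takes any given value with probability at most $\nu_k^{\bar r}$. Every pattern solves $K\xi=0$. Conditioning on the spins outside $U$, we obtain $2^{-N}|\mathcal X|\le k^{-\bar r/2}$. As $\ln k\sim L$, (21) gives

$$\rho\ge(1-C\varepsilon)\,4\delta L^2.$$

Since $\varepsilon$ was arbitrary, theorem 2 is proved.

The constant 4 has a simple interpretation. Reliable fields require about $8\delta LN$ linear constraints, and each real linear constraint costs about $\frac12L$ nats when imposed on Ising spins. An optimal code with an unrestricted decoder has redundancy asymptotic to $\delta L$. Under criterion (3), the price of using the pseudoinverse rule is therefore a factor asymptotic to $4\ln(1/\delta)$.

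The omission of self-interactions is essential at these rates. If they are kept, a single error at neuron $i$ is corrected only if $P_{ii}<\frac12$. Requiring this for all $i$ forces the span to have dimension below $N/2$, so that it contains fewer than $2^{N/2}$ Ising states.

Our results have limits. The pattern sets are specially constructed, the noise level is small, and we have not optimised the constants in theorem 1. The converse assumes (3), and does not exclude networks whose fields are initially worse than the cue but which recover later. We also do not know the largest noise level at which the capacity remains exponential.

It was shown in [2] that adding dependent patterns to a training set leaves the couplings unchanged. For the sets considered here this fact becomes a form of generalisation. After seeing $O(N\ln N)$ examples, the local algorithm has stored exponentially many patterns which it was never shown, each with a basin of attraction of extensive radius.
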